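# A Short Proof and a Correction for Finite Time Identification of Closed Loop Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jones and Dahleh state that regressing the outputs of a closed loop LTI system on their own past recovers the open loop Markov parameters with error of order $\sqrt{\log(T/\delta)/T}$. This statement is false in general, so it cannot be proved as written. We give a short proof of a two sided error bound containing an explicit bias term. It yields their inequality for every plant whose bias vanishes and refutes it for every other plant. The only probabilistic step is a Chernoff bound on the columns of the sample covariance matrix, which controls excitation and noise together. The same step shows that, for every plant they consider, the regression converges at the stated rate to the coefficients of the Kalman predictor.**

## I. Introduction

Models of linear time invariant (LTI) systems must often be fitted to data recorded while a controller is running. The inputs then depend on past noise, which complicates the analysis of least squares and can bias it [1], [2].

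Finite time analyses usually have two separate parts. A persistence of excitation argument bounds the sample covariance from below, and a self-normalized martingale inequality [3] bounds the noise. This is the route of [4] and of the tutorial [5]. Long autoregressions are also treated in [6], [7]. The short information theoretic proof in [8] needs no excitation argument, but it concerns first order models and bounds the expected error over a finite or discretized class.

Jones and Dahleh [9] study static output feedback without external excitation. Their main result, Theorem III.8, bounds the error in the open loop Markov parameters. Its proof combines a companion form, an excitation theorem of Green and Moore, Bernstein's inequality, a trace estimate, and the martingale bound of [4]. However, their Equation 6 omits all process noise more than one step old, and the theorem does not survive the correction.

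This paper determines the plants for which the theorem holds and proves it for all of them, using none of those tools. We show that every *column* of the sample covariance error has Euclidean norm of order $\sqrt{(r+\log(1/\delta))/T}$, where $r$ is the number of delays. Summing the squared column norms gives persistence of excitation. The noise term is a combination of the same columns with summable coefficients, so the triangle inequality bounds it.

Comparing sample and population normal equations goes back at least to Berk [10]. The closest finite time argument is that of Lee and Lamperski [11], whose Chernoff calculation for Gaussian quadratic forms we reuse. Similar covariance and deviation bounds appear in [12]. In [11] the entries are bounded one at a time, and passing to operator norms costs a factor $r$, which is too much to reach the inequality of [9]. Working with columns reduces this to the optimal $\sqrt r$. Our averaging over a ball is a form of the standard volume argument for nets.

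Section II fixes notation and states the claim of [9]. Section III contains the proof. Section IV gives two examples showing that the restrictions in our result are necessary, and Section V concludes.

## II. Notation and Preliminaries

Consider the single input single output system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad u_t=Ky_t,\tag{1}$$

with $x_t\in\mathbb R^n$ and $x_0=0$. Write $M=A+BKC$. The Markov parameters are $G_j=CA^{j-1}B$ for $j\ge1$. The subscript $1{:}r$ selects the first $r$ terms of a sequence, and $\|\cdot\|$ is the Euclidean or operator norm.

**Assumption II.1.** *The matrices $A$ and $M$ are Schur stable and $K\ne0$. The noises $w_t\sim N(0,\sigma_w^2I)$ and $v_t\sim N(0,\sigma_v^2)$ are all independent, and $\sigma_v>0$.*

For $0\le k\le r$ let $Y_k=(y_{r+1-k},\dots,y_{r+T-k})^\top$, and let $Y=[Y_1\ \cdots\ Y_r]$. Given $\lambda>0$, the estimator $\hat G$ of [9] is defined by

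$$K\hat G=Z^{-1}Y^\top Y_0,\qquad Z=Y^\top Y+\lambda I.\tag{2}$$

Unrolling (1) in closed loop and in open loop gives

$$y_t=v_t+\sum_{j=0}^{t-1}CM^j(w_{t-1-j}+BKv_{t-1-j}),\tag{3}$$

$$y_t=K\sum_{j=1}^{t}G_jy_{t-j}+\eta_t,\qquad \eta_t=v_t+\sum_{j=0}^{t-1}CA^jw_{t-1-j}.\tag{4}$$

The truncation error and its largest variance are

$$\gamma_t=K\sum_{j=r+1}^tG_jy_{t-j},\qquad \epsilon=\max_{r<t\le r+T}\mathbb E\gamma_t^2 .$$

Theorem III.8 of [9] assumes $\epsilon<\sqrt r/(c_hT^2)$, where $c_h>0$ does not depend on $T$ or $r$. It claims that for large $T$, with probability at least $1-\delta$,

$$\|\hat G-G_{1:r}\|\le\frac{\sqrt{c_{\rm var}\,\ell}+S\sqrt\lambda+\sqrt r/T}{|K|\sqrt{c_{\min}T}},\qquad \ell=\log\frac{\sqrt{\lambda+c_{\max}(T+r)}}{\delta\sqrt\lambda}.\tag{5}$$

Here $S\ge\|G\|$ and $c_{\rm var}=\|C\|^2(\sigma_w^2+\|B\|^2K^2\sigma_v^2)$. The positive constants $c_{\min},c_{\max}$ are asserted to exist and to satisfy $c_{\min}TI\preceq Y^\top Y\preceq c_{\max}(T+r)I$. We take $c_{\rm var}>0$, since otherwise $y=v$ and $G=0$.

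The argument in [9] keeps only the term $j=0$ of the sum in $\eta_t$. The other terms are correlated with the regressors, and their effect is measured by the *bias sequence*

$$b_k=\sigma_w^2\sum_{j\ge0}CA^{j+k}(CM^j)^\top,\qquad k\ge1.\tag{6}$$

Stability makes this series, and every series below, absolutely convergent.

## III. Closed Loop Parameter Estimation

We first bound the covariance of the outputs, then the sampling error, and then the estimation error. Define

$$\alpha=1+|K|\sum_{j\ge1}|G_j|,\qquad \mu=\frac{\sigma_v^2}{\alpha^2},\qquad H=\Big(\sigma_v+\sum_{j\ge0}\big(\sigma_w\|CM^j\|+\sigma_v|CM^jBK|\big)\Big)^2.$$

**Proposition III.1.** *For every $N$, we have $\mu I\preceq\operatorname{Cov}(y_0,\dots,y_N)\preceq HI$.*

*Proof.* A convolution is a weighted sum of shifts, so its operator norm is at most the sum of the norms of its coefficients. Applied to (3), this gives the upper bound. Applied to (4), it gives $Jy=\eta$ with $J$ unit lower triangular and $\|J\|\le\alpha$. Since $v$ is independent of $w$, we have $\operatorname{Cov}(\eta)\succeq\sigma_v^2I$. Hence $\operatorname{Cov}(y)\succeq\sigma_v^2J^{-1}J^{-\top}\succeq\mu I$. □

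Fix $\delta\in(0,1)$ and set $\tau=\sqrt{8\log(8^r/\delta)/T}$. From now on we assume

$$T\ge128\,(H/\mu)^2\,r\log(8^r/\delta),\qquad\text{equivalently}\qquad 4H\tau\sqrt r\le\mu.\tag{7}$$

When $r=O(\log T)$, this holds for all large $T$.

**Lemma III.2.** *Let $d_j=(Y^\top Y_j-\mathbb E[Y^\top Y_j])/T$. With probability at least $1-\delta$, we have $\|d_j\|\le2H\tau$ for all $0\le j\le r$.*

*Proof.* Write $Y_k=W_kg$, where $g$ is a standard Gaussian vector. Fix $j$ and $a\in\mathbb R^r$ with $\|a\|\le1$, and put $W=\sum_{k=1}^ra_kW_k$. Proposition III.1 gives

$$\|W_k\|\le\sqrt H,\qquad \|W\|\le\sqrt{rH},\qquad \|W\|_F^2=\mathbb E\|Ya\|^2\le TH.$$

The eigenvalues $q_i$ of the symmetric part of $W^\top W_j$ therefore satisfy $|q_i|\le H\sqrt r$ and $\sum q_i^2\le H^2T$. By rotation invariance, $Ta^\top d_j$ has the law of $\sum q_i(g_i^2-1)$.

Take $\nu=\tau/(4H)$, so that $|2\nu q_i|\le1/2$ by (7). Since $-z-\log(1-z)\le z^2$ for $|z|\le1/2$,

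$$\mathbb E\,e^{\nu Ta^\top d_j}=\prod_i\frac{e^{-\nu q_i}}{\sqrt{1-2\nu q_i}}\le e^{2\nu^2H^2T}=e^{T\tau^2/8}.$$

Markov's inequality gives $\mathbb P(a^\top d_j>H\tau)\le e^{-T\tau^2/8}=8^{-r}\delta$.

The same bound holds if $a$ is uniform in the unit ball and independent of the data. If $\|d_j\|>2H\tau$, every point within distance $1/4$ of $\frac34d_j/\|d_j\|$ lies in the unit ball and satisfies $a^\top d_j\ge\|d_j\|/2>H\tau$. These points fill a fraction $4^{-r}$ of the ball. Thus

$$4^{-r}\,\mathbb P(\|d_j\|>2H\tau)\le8^{-r}\delta.$$

A union bound over the $r+1\le2^r$ values of $j$ completes the proof. □

No further concentration inequality is needed.

**Lemma III.3.** *On the event of Lemma III.2,*

$$\tfrac12\mu TI\preceq Y^\top Y\preceq2HTI.\tag{8}$$

*Moreover, for every $\theta\in\mathbb R^r$, with $m(\theta)=\mathbb E[Y^\top(Y_0-Y\theta)]/T$,*

$$\big\|Z(K\hat G-\theta)+\lambda\theta-Tm(\theta)\big\|\le2H\tau T\,(1+\|\theta\|_1).\tag{9}$$

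*Proof.* The mean of $Y^\top Y/T$ lies between $\mu I$ and $HI$. The deviation from the mean is $[d_1\ \cdots\ d_r]$, whose Frobenius norm is at most $2H\tau\sqrt r\le\mu/2$. This proves (8). By (2), the vector in (9) equals $T(d_0-\sum_{j=1}^r\theta_jd_j)$, so (9) is the triangle inequality. □

It remains to compute one expectation. Define

$$c_0=\sigma_w^2\sum_{j,k\ge1}j\,\|CA^{j+k}\|\,\|CM^j\|,\qquad \omega=2H\alpha\tau+\sqrt{H\epsilon}+\frac{c_0}{T}.$$

The three terms of $\omega$ account for sampling, truncation and the initial transient.

**Theorem III.4.** *Let Assumption II.1 and (7) hold, and put $\Delta=K(\hat G-G_{1:r})$. With probability at least $1-\delta$, we have (8) together with*

$$\sqrt{\mu T/2}\,\|\Delta\|\le\|Z^{1/2}\Delta\|\le\sqrt{2T/\mu}\,\big(\|b_{1:r}\|+\omega\big)+|K|S\sqrt\lambda,\tag{10}$$

$$(2H+\lambda/T)\,\|\Delta\|\ge\|b_{1:r}\|-\omega-|K|S\lambda/T.\tag{11}$$

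*Proof.* Take $\theta=KG_{1:r}$. By (4), the entries of $Y_0-Y\theta$ are $\eta_t+\gamma_t$ for $r<t\le r+T$. Matching noise terms in (3) and (4) gives, for $k\ge1$,

$$\mathbb E[y_s\eta_{s+k}]=\sigma_w^2\sum_{j=0}^{s-1}CA^{j+k}(CM^j)^\top.$$

Hence $\sum_{s,k\ge1}|\mathbb E[y_s\eta_{s+k}]-b_k|\le c_0$, and the contribution of $\eta$ to $m(\theta)$ is within $c_0/T$ of $b_{1:r}$.

For a unit vector $a$, the Cauchy–Schwarz inequality gives $|\mathbb E[(Ya)^\top\gamma]|\le\sqrt{TH\cdot T\epsilon}$. So the contribution of $\gamma$ to $m(\theta)$ has norm at most $\sqrt{H\epsilon}$.

Since $1+\|\theta\|_1\le\alpha$, inequality (9) now reads

$$Z\Delta=T(b_{1:r}+\xi)-\lambda\theta\qquad\text{with }\|\xi\|\le\omega.$$

Multiply by $Z^{-1/2}$ and use $Z\succeq\frac12\mu TI$ and $Z\succeq\lambda I$ to get (10). Take norms and use $\|Z\|\le2HT+\lambda$ to get (11). □

This decides the claim of [9] for each plant.

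**Corollary III.4.1.** *Let Assumption II.1 hold, and fix $\lambda$ and $\delta$.*

*(a) Suppose $b=0$ and fix $\kappa>0$. For all large $T$, and all $r\le\kappa\log T$ with $\epsilon\le r/T$, inequality (5) holds with probability at least $1-\delta$. The constants $c_{\min},c_{\max}$ depend only on the system and $\kappa$.*

*(b) Suppose $b\ne0$, and let $r=\lceil\kappa\log T\rceil$ with $\kappa$ large enough. Then the hypotheses of [9] hold for large $T$, but*

$$\|\hat G-G_{1:r}\|\ge\frac{\|b\|}{3H|K|}$$

*with probability tending to one. Hence (5) fails for every choice of constants.*

*Proof.* (a) Take $c_{\max}=2H$. For large $T$ we have $\ell\ge\log(1/\delta)+\frac14\log T$, and so

$$1\le r\le\log(8^r/\delta)\le(1+12\kappa)\ell.$$

Thus $\sqrt T\omega\le c_1\sqrt\ell$, where $c_1=(6H\alpha+\sqrt H+c_0)\sqrt{1+12\kappa}$. With $c_2=\max\{1,|K|,c_1\sqrt{2/(\mu c_{\rm var})}\}$, inequality (10) gives

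$$\|Z^{1/2}\Delta\|\le c_2\big(\sqrt{c_{\rm var}\,\ell}+S\sqrt\lambda\big).\tag{12}$$

The first inequality in (10) then gives (5) with $c_{\min}=\mu/(2c_2^2)$. By (8), these constants also bound $Y^\top Y$ as required.

(b) Proposition III.1 gives $\epsilon\le HK^2\sum_{j>r}G_j^2$, which is $o(T^{-2})$ for large $\kappa$. Apply (11) with failure probability $1/T$. Then $\omega\to0$ and $\|b_{1:r}\|\to\|b\|$, while the right side of (5) tends to zero. □

For large $T$, the condition $\epsilon\le r/T$ is weaker than the one in [9]. Inequality (12) is their Theorem III.7 for large $T$, up to the factor $c_2$.

Case (a) contains every plant with $\sigma_wCA=0$, which is exactly when Equation 6 of [9] is valid. If that equation is instead taken as the model, with i.i.d. Gaussian noise, it is the case $\sigma_w=0$ and is again covered. Case (b) occurs already for $n=1$, where $b_1=\sigma_w^2C^2A/(1-AM)$.

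The results so far also hold when $\sigma_v=0<\sigma_w\|C\|$. The lower covariance bound is only used for $(y_1,\dots,y_N)$. Applying the proof of Proposition III.1 to $x_{t+1}-Mx_t=w_t$ supplies it with $\mu=\sigma_w^2\|C\|^2/(1+\|M\|)^2$.

Finally, we identify what the regression estimates in general. We use the existence of the steady state Kalman filter [13, Ch. 4]: under Assumption II.1 there is $P\succeq0$ such that

$$L=\frac{APC^\top}{CPC^\top+\sigma_v^2},\qquad F=A-LC$$

satisfy $P=FPA^\top+\sigma_w^2I$, with $F$ Schur stable. The predictor coefficients $\phi_j=CF^{j-1}(BK+L)$ are the known target of such regressions [4], [11]. Lemma III.3 gives their convergence rate directly.

**Corollary III.4.2.** *Let Assumption II.1 and (7) hold. There is a constant $c$ depending only on the system such that, with probability at least $1-\delta$,*

$$\|K\hat G-\phi_{1:r}\|\le c\bigg(\sqrt{\frac{r+\log(1/\delta)}{T}}+\frac\lambda T+\Big(\sum_{j>r}\phi_j^2\Big)^{1/2}\bigg).$$

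*For fixed $\lambda$ and $r=\lceil\kappa\log T\rceil$ with $\kappa$ large enough, this is $O(\sqrt{\log(T/\delta)/T})$.*

*Proof.* Rewrite (1) as $x_{t+1}=Fx_t+(BK+L)y_t+w_t-Lv_t$. Then (4) holds with $\phi$ in place of $KG$ and with noise

$$\eta'_t=v_t+\sum_{j=0}^{t-1}CF^j(w_{t-1-j}-Lv_{t-1-j}).$$

The definition of $L$ gives $FPC^\top=\sigma_v^2L$, and therefore $\sigma_w^2I-\sigma_v^2L(BK)^\top=P-FPM^\top$. Matching noise terms with (3) gives a telescoping sum:

$$\begin{aligned}\mathbb E[y_s\eta'_{s+k}]&=-\sigma_v^2CF^{k-1}L+\sum_{j=0}^{s-1}CF^{j+k}(P-FPM^\top)(CM^j)^\top\\&=-CF^{s+k}P(CM^s)^\top.\end{aligned}$$

This is absolutely summable over $s,k\ge1$, so $\eta'$ contributes $O(1/T)$ to $m(\phi_{1:r})$. The truncation error has variance at most $H\sum_{j>r}\phi_j^2$, so as before it contributes at most $H(\sum_{j>r}\phi_j^2)^{1/2}$. Since $\|\phi\|_1<\infty$, the result follows from (8) and (9) with $\theta=\phi_{1:r}$. □

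## IV. Examples

The first example refutes (5) without using Section III. Let $n=1$, $C=K=1$ and $B=-A$. Then $M=0$ and

$$y_t=v_t-Av_{t-1}+w_{t-1},\qquad t\ge1.$$

Take $(A,\sigma_v^2,\sigma_w^2)$ to be $(\frac14,16,1)$ or $(\frac12,8,8)$. In both cases $(y_t)_{t\ge1}$ is a centered Gaussian sequence with variance $18$, lag one covariance $-4$, and no other correlations. For common $r$ and $\lambda$, the estimator (2) therefore has the same law under both systems.

However, $G_1$ is $-\frac14$ in one case and $-\frac12$ in the other. At every $T$, for one of the two systems, the error is at least $\frac18$ with probability at least $\frac12$. Since $G_1=CB$, this also refutes the realization guarantees in Corollaries III.8.1 and III.8.2 of [9]. It is an instance of the classical loss of identifiability under proportional feedback [1].

The second example shows that the restriction $r=O(\log T)$ and the factor $c_2$ are needed. Let $n=1$, $A=\sigma_w=0$, $C=K=\sigma_v=1$ and $B=\frac1{10}$. Then $b=0$, $\epsilon=0$, $c_{\rm var}=\frac1{100}$, $\mu\ge\frac49$ and $H\le4$.

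The $k$th coordinate of $Z\Delta+\lambda G_{1:r}$ is $\sum_{t=r+1}^{r+T}y_{t-k}v_t$. This is a centered Gaussian quadratic form with variance at least $4T/9$. Any such form $\sum q_i(g_i^2-1)$ has fourth moment $12(\sum q_i^2)^2+48\sum q_i^4$, which is at most $15$ times its squared variance. By Cauchy–Schwarz, $X=\|Z\Delta+\lambda G_{1:r}\|^2$ satisfies $\mathbb EX^2\le15(\mathbb EX)^2$. The Paley–Zygmund inequality gives

$$\mathbb P(X\ge2rT/9)\ge\mathbb P(X\ge\tfrac12\mathbb EX)\ge\frac{(\mathbb EX)^2}{4\,\mathbb EX^2}\ge\frac1{60}.$$

Combine this with (8) at failure probability $\frac1{120}$. For large $T$ satisfying (7) at that level, with probability at least $\frac1{120}$,

$$\|\Delta\|\ge\tfrac1{18}\sqrt{r/T},\qquad\|Z^{1/2}\Delta\|\ge\tfrac17\sqrt r.$$

For $\delta<\frac1{120}$, the first inequality contradicts (5) if $r/\log T\to\infty$. With $r=\lceil\log T\rceil$, the second contradicts (12) with $c_2=1$, whose right side is asymptotic to $\sqrt{(\log T)/200}$.

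## V. Conclusion

The main inequality of [9] holds exactly for the plants whose bias sequence (6) vanishes. For all plants satisfying Assumption II.1, the same rate holds with the Kalman predictor coefficients as the target. Both facts follow from one bound on the columns of the sample covariance matrix. The argument uses Gaussian noise, a fixed controller and strict stability, as [9] does, so it does not replace martingale methods for adaptive controllers. The separate results of [9] on external excitation and multiple outputs are not treated here.
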